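# Error Compensated Proximal SGD and RDA with Local Model Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

In error compensated proximal SGD without a server, every node keeps a copy of the model and updates it with compressed gradients, including a compressed version of its own gradient. We ask what happens if each node uses its own gradient exactly, which costs no communication. Without a regularizer, this leaves the leading term of the convergence rate unchanged. With a regularizer, we show that the rate drops from $k^{-1/2}$ to $k^{-1/3}$, and we determine the leading term up to an absolute constant in all parameters. The slowdown occurs for the TopK compressor in dimension five and, for a suitable contraction compressor, with $L_1$ regularization. Restoring the rate by averaging the copies takes $\Theta(\sqrt k)$ uncompressed rounds. Without such rounds, no vanishing stepsize sequence converges on all problems. In contrast, error compensated regularized dual averaging (RDA) keeps the leading term of the uncompressed method on every node, even if every link compresses differently.

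## 1. Introduction

When the training data are spread over many machines, the model can be trained without a central server: each machine stores a copy of the model and exchanges gradients with its peers. We study such methods for the regularized problem

$$\min_{x\in\mathbb R^d}P(x):=\frac1n\sum_{\tau=1}^nf^{(\tau)}(x)+\psi(x),\qquad f^{(\tau)}(x)=\frac1m\sum_{i=1}^mf_i^{(\tau)}(x).\tag{1}$$

Here $n\ge2$, the smooth convex losses $f_i^{(\tau)}$ are stored on node $\tau$, and $\psi$ is proper, closed and convex. We write $f=\frac1n\sum_\tau f^{(\tau)}$, fix a minimizer $x^*$, and measure the noise by

$$\sigma_\tau^2:=\frac1m\sum_{i=1}^m\|\nabla f_i^{(\tau)}(x^*)-\nabla f^{(\tau)}(x^*)\|^2,\qquad\sigma^2:=\frac1n\sum_{\tau=1}^n\sigma_\tau^2.$$

Qian, Dong, Richtárik and Zhang [6] proposed error compensated proximal SGD and RDA for (1). For a general contraction compressor with parameter $\delta$, their leading terms after $k$ iterations are $O(1/\sqrt{\delta k})$ and $O(1/(\delta^{1/4}\sqrt k))$, respectively. In both methods, a node applies to its own copy the same compressed message that it sends to the others, although it holds the exact gradient. Does it have to?

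### 1.1. Local copies of the model

Error compensation [5, 7, 9] ensures that the messages of a node add up to its true updates, apart from the current error. If $\psi=0$, a copy depends only on the sum of its inputs, so all copies stay close. A proximal step can destroy this property.

For example, start at the origin of $\mathbb R^2$ with the constraint $x_1\ge0$, and let a node produce the updates

$$\begin{pmatrix}-1\\2\end{pmatrix}\quad\text{and then}\quad\begin{pmatrix}1\\2\end{pmatrix}.$$

With Top1 and error compensation, it sends $(0,2)^\top$ twice and ends with zero error. A receiver arrives at $(0,4)^\top$. If the sender applies its exact updates, it arrives at $(1,4)^\top$. Nothing remains to be sent, yet the copies differ. We determine how fast such differences can accumulate and what they cost.

**Inconsistent copies.** In Ako [11], different copies receive the same gradient information at different times. Sufficient factor broadcasting [13] applies a proximal step to each copy and allows asynchronous delivery. For unregularized problems, the elastic consistency framework [4] shows that SGD keeps its leading term if all copies stay within a multiple of the stepsize of a common sequence. The closest mathematical result we know is due to Sharifnassab and Golestani [8], who show that subgradient flows of convex functions can have unbounded sensitivity to cumulative perturbations. Their perturbations are chosen freely, and they do not study optimization rates. We are not aware of earlier work on the rate that is lost when regularized copies disagree.

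**Dual averaging.** Combining dual vectors instead of models is a known principle in decentralized and federated optimization [2, 14]. Gao, Rodomanov, Rack and Stich [3] explain why the usual analysis of error compensation breaks down for proximal steps. Using dual averaging with a single model on a server, they obtain a leading term free of $\delta$. Their guarantee is for a virtual iterate, and they leave a comparable guarantee for the real iterates open.

### 1.2. Contributions

Let $\|x^0-x^*\|\le R$, and let $L$ be the smoothness constant.

(i) If each node uses its own gradient exactly and the copies are averaged $M-1$ times, where $M=o(\sqrt k)$, the worst-case error of error compensated proximal SGD is

$$\Theta\left(\left(\frac{(1-\delta)L\sigma^2R^4}{\delta n^2Mk}\right)^{1/3}\right).$$

Without averaging, the iteration complexity is therefore of order $\varepsilon^{-3}$ instead of $\varepsilon^{-2}$. The lower bound holds on every sample path and for every convex combination of the iterates of all nodes.

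(ii) For every vanishing stepsize sequence bounded by $1/L$, there is a problem in $\mathbb R^5$ on which the method with Top2 and no averaging stays bounded away from the optimal value forever.

(iii) For error compensated RDA, the real iterates of every node have leading term $O(\sigma/\sqrt{nk})$, with arbitrary contraction compressors on the links. This improves on the rate of [6] even when all copies coincide.

## 2. Gradient Compression Methods

A possibly random map $Q:\mathbb R^d\to\mathbb R^d$ is a *contraction compressor* with parameter $\delta\in(0,1]$ if

$$\mathbb E\|x-Q(x)\|^2\le(1-\delta)\|x\|^2\quad\text{for all }x.\tag{2}$$

TopK keeps $K$ entries of largest modulus and satisfies (2) with $\delta=K/d$.

We attach a compressor $Q_{\tau\nu}$ satisfying (2) to each link from a node $\tau$ to a node $\nu$, including the loops $\nu=\tau$. The compressors use fresh randomness at each iteration, which may be correlated across links. A link that delivers its whole input with probability $\delta$, and nothing otherwise, satisfies (2). Hence the model also covers random delays of the compressed messages.

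In [6], all $n$ links leaving a node carry the same message. Our question concerns the following case.

**Assumption 2.1** *Each $Q_{\tau\tau}$ is the identity. For each $\tau$, the links to the nodes $\nu\ne\tau$ use one compressor $Q$ with the same randomness.*

Throughout, we write

$$\hat\sigma^2:=\frac{1-\delta}{\delta}\sigma^2,\qquad\theta:=\begin{cases}1/n^2&\text{under Assumption 2.1},\\1&\text{otherwise}.\end{cases}$$

## 3. Error Compensated Proximal SGD

Algorithm 1 is the method of [6] with one error vector per link. We keep its reference points, whose gradients are sent uncompressed. We also allow *synchronizations*, at which the nodes exchange their copies and average them.

---

**Algorithm 1:** Error compensated proximal SGD with local copies

**Parameters:** stepsizes $\gamma_j>0$; probability $p\in[0,1]$; synchronization times $\mathcal I\subseteq\{1,2,\dots\}$

**Initialization:** $x_\tau^0=w_\tau^0=x^0\in\operatorname{dom}\psi$; $e_{\tau\nu}^0=0$

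**for** $j=0,1,2,\dots$ **do**

1. Each node $\tau$ draws $i_j^\tau\in[m]$ uniformly and independently, and sets $g_\tau^j=\nabla f_{i_j^\tau}^{(\tau)}(x_\tau^j)-\nabla f^{(\tau)}(w_\tau^j)$.
2. It sends $y_{\tau\nu}^j=Q_{\tau\nu}(\gamma_jg_\tau^j+e_{\tau\nu}^j)$ to each $\nu$, and sets $e_{\tau\nu}^{j+1}=e_{\tau\nu}^j+\gamma_jg_\tau^j-y_{\tau\nu}^j$. It also broadcasts $\nabla f^{(\tau)}(w_\tau^j)$ if $w_\tau^j$ is new.
3. With probability $p$, all nodes set $w_\tau^{j+1}=x_\tau^j$. Otherwise $w_\tau^{j+1}=w_\tau^j$.
4. Each node $\nu$ sets $x_\nu^{j+1}=\operatorname{prox}_{\gamma_j\psi}\big(x_\nu^j-\frac1n\sum_\tau(y_{\tau\nu}^j+\gamma_j\nabla f^{(\tau)}(w_\tau^j))\big)$.
5. If $j+1\in\mathcal I$, the vectors $x_\nu^{j+1}$ are replaced by their mean.

---

Define

$$\tilde g^j=\frac1n\sum_{\tau=1}^n\nabla f_{i_j^\tau}^{(\tau)}(x_\tau^j),\qquad\bar e_\nu^j=\frac1n\sum_{\tau=1}^ne_{\tau\nu}^j.$$

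The vector $\bar e_\nu^j$ is what node $\nu$ has yet to receive. Step 4 becomes

$$x_\nu^{j+1}=\operatorname{prox}_{\gamma_j\psi}\big(x_\nu^j-\gamma_j\tilde g^j+\bar e_\nu^{j+1}-\bar e_\nu^j\big).\tag{3}$$

The gradient term in (3) is the same for all $\nu$, so it does not pull the copies together.

**Assumption 3.1** *Every $f_i^{(\tau)}$ is convex and $L$-smooth.*

In all theorems, $O(\cdot)$ hides only an absolute constant.

**Theorem 1** *Let Assumption 3.1 hold, $p>0$, $\|x^0-x^*\|\le R$ and $1\le M\le k$. Synchronize at the multiples of $T=\lceil(k+1)/M\rceil$, which happens at most $M-1$ times in $k$ iterations. Let $\bar x_\nu^k=\frac1k\sum_{j=1}^kx_\nu^j$. Then, for a constant stepsize $\gamma\le\frac{\delta^2}{480L}$ depending only on the parameters,*

$$\frac1n\sum_{\nu=1}^n\mathbb E[P(\bar x_\nu^k)-P(x^*)]=O\left(\left(\frac{\theta L\hat\sigma^2R^4}{Mk}\right)^{1/3}+\frac{\sigma R}{\sqrt{\delta k}}+\frac{\sqrt\theta LR^2}{\delta\sqrt{Mk}}+\frac{LR^2}{k}\left(\frac1{\delta^2}+\frac1p\right)\right).\tag{4}$$

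The first term has no counterpart in [6]. Our main result shows that it cannot be improved under Assumption 2.1.

**Theorem 2** *Let Assumption 2.1 hold. Let $L,R,\sigma>0$, $\delta\in(0,1)$, $1\le M\le k$, and*

$$\varepsilon=\frac1{2000}\min\left\{\left(\frac{L\hat\sigma^2R^4}{n^2Mk}\right)^{1/3},\ \frac{LR^2}{n+M}\right\}.$$

*In each case below, there is a problem satisfying Assumption 3.1, with variance $\sigma^2$ and $\|x^0-x^*\|=R$, such that*

$$P(x)-P(x^*)\ge\varepsilon\quad\text{for all }x\in\operatorname{conv}\{x_\nu^j:\ 0\le j\le k,\ 1\le\nu\le n\}.$$

*This holds on every sample path, for every $p\in[0,1]$, every $\mathcal I$ with $|\mathcal I|\le M-1$, and all stepsizes of the stated kind.*

*(i) The regularizer is the indicator of a circular cone in $\mathbb R^5$, $Q$ is a suitable deterministic compressor satisfying (2), and $\delta/L\ge\gamma_0\ge\gamma_1\ge\cdots$.*

*(ii) The problem is that of (i), $Q$ is Top2, so that $\delta=2/5$, and the stepsizes are arbitrary subject to $\gamma_j\le\min\{\delta/L,\ \frac n{2\sigma}\sqrt{\varepsilon/L}\}$.*

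*(iii) We have $M=1$, $k\ge1/\delta$ and $\psi=\hat\sigma\|\cdot\|_1$ on $\mathbb R^{k+2}$. The map $Q$ is a suitable deterministic compressor satisfying (2), and the stepsize is any constant $\gamma\le\delta/L$.*

The compressors in (i) and (iii) are built to attain the worst dependence on $\delta$. Case (ii) gives the same exponent of $k$ for a standard compressor, but makes no claim about how TopK depends on $\delta$. For $M=1$, its stepsize cap is of order $k^{-1/6}$, far above the usual $k^{-1/2}$. Because the bounds hold on every path, they also cover stepsizes and synchronization times chosen adaptively within the stated limits.

The construction uses a narrow cone. The noise of node 1 points in a direction that the constraint ignores, so the copy on node 1 is not deflected. The compressed noise does push the other copies against the wall, and every projection moves them a little along the axis. They soon reach a region where the loss of node 2 is flat, and progress stops.

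Comparing the two theorems gives the following corollary.

**Corollary 3** *Fix $n,L,R,\sigma,p>0$ and $\delta\in(0,1)$, and let Assumption 2.1 hold. Let $\mathrm{Err}(k,M)$ be the best bound on the left side of (4) that can be guaranteed for all problems and compressors with these parameters, using nonincreasing stepsizes bounded by $\delta/L$ and at most $M-1$ synchronizations. Let $k\to\infty$.*

*(i) If $M=o(\sqrt k)$, then, with absolute constants,*

$$\mathrm{Err}(k,M)=\Theta\left(\left(\frac{L\hat\sigma^2R^4}{n^2Mk}\right)^{1/3}\right).$$

*(ii) We have $\mathrm{Err}(k,M)=O(1/\sqrt k)$ if and only if $M=\Omega(\sqrt k)$.*

The stepsize in Theorem 1 depends on $k$. The usual way to remove this dependence, such as $\gamma_j=\gamma_0/\sqrt{j+1}$, fails because a disagreement created early need never disappear.

**Theorem 4** *Let Assumption 2.1 hold with $Q=$ Top2, and let $\mathcal I=\emptyset$. Fix $L,R,\sigma>0$ and stepsizes $\gamma_j\in(0,1/L]$ with $\gamma_j\to0$. There are a problem in $\mathbb R^5$ with these parameters and a number $\varepsilon>0$ such that, for every $p$ and on every sample path, $P(x)-P(x^*)\ge\varepsilon$ on the convex hull of all iterates of all nodes.*

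## References

[1] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *Journal of Machine Learning Research*, 13:165–202, 2012.

[2] J. C. Duchi, A. Agarwal, and M. J. Wainwright. Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57(3):592–606, 2012.

[3] Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich. Composite optimization with error feedback: the dual averaging approach. *International Conference on Learning Representations*, 2026. arXiv:2510.03507.

[4] G. Nadiradze, I. Markov, B. Chatterjee, V. Kungurtsev, and D. Alistarh. Elastic consistency: A practical consistency model for distributed stochastic gradient descent. *AAAI Conference on Artificial Intelligence*, 2021.

[5] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *International Conference on Machine Learning*, 2019.

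[6] X. Qian, H. Dong, P. Richtárik, and T. Zhang. Error compensated proximal SGD and RDA. *Workshop on Optimization for Machine Learning*, 2020.

[7] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

[8] A. Sharifnassab and S. J. Golestani. When do trajectories have bounded sensitivity to cumulative perturbations? arXiv:1905.11746, 2019.

[9] S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *Advances in Neural Information Processing Systems*, 2018.

[10] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9:163–177, 1979.

[11] P. Watcharapichat, V. Lopez Morales, R. Castro Fernandez, and P. Pietzuch. Ako: Decentralised deep learning with partial gradient exchange. *ACM Symposium on Cloud Computing*, 2016.

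[12] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11:2543–2596, 2010.

[13] P. Xie, J. K. Kim, Y. Zhou, Q. Ho, A. Kumar, Y. Yu, and E. Xing. Distributed machine learning via sufficient factor broadcasting. arXiv:1511.08486, 2015.

[14] H. Yuan, M. Zaheer, and S. Reddi. Federated composite optimization. *International Conference on Machine Learning*, 2021.

# Appendix

## Appendix A. Error Compensated RDA

RDA [12] computes the model from the sum of all past gradients. Two copies therefore agree whenever they have received the same total, whatever the order of arrival. Algorithm 2 is the RDA method of [6] with one error vector per link.

---

**Algorithm 2:** Error compensated RDA with local copies

**Parameters:** auxiliary function $h$; $\beta>0$; probability $p\in(0,1]$

**Initialization:** $x_\tau^0=w_\tau^0=x^0=\arg\min h$; $e_{\tau\nu}^0=0$; $G_\nu^0=0$

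**for** $j=0,1,2,\dots$ **do**

1. Perform Steps 1–3 of Algorithm 1 with $\gamma_j=1$.
2. Each node $\nu$ sets $G_\nu^{j+1}=G_\nu^j+\frac1n\sum_\tau(y_{\tau\nu}^j+\nabla f^{(\tau)}(w_\tau^j))$.
3. It then sets $x_\nu^{j+1}=\arg\min_x\{\langle G_\nu^{j+1},x\rangle+(j+1)\psi(x)+\beta h(x)\}$.

---

The counterpart of (3) is

$$G_\nu^j=\sum_{r<j}\tilde g^r-\bar e_\nu^j,\tag{5}$$

in which only the current error appears.

**Assumption A.1** *The function $h$ is closed and $1$-strongly convex, $x^0\in\operatorname{dom}\psi$, $h(x^0)=0$, and $h(x^*)\le D^2$.*

**Theorem 5** *Let Assumptions 3.1 and A.1 hold, and let $k\ge n/\delta$. Choose*

$$\beta=\max\left\{\frac{48L}\delta,\ \frac\sigma D\sqrt{\frac kn},\ \left(\frac{L\hat\sigma^2k}{D^2}\right)^{1/3}\right\},$$

*and let $\hat x_\nu^k$ be the average of $x_\nu^j$ over $\lceil k/2\rceil\le j\le k$. Then, for every node $\nu$,*

$$\mathbb E[P(\hat x_\nu^k)-P(x^*)]=O\left(\frac{\sigma D}{\sqrt{nk}}+\left(\frac{L\hat\sigma^2D^4}{k^2}\right)^{1/3}+\frac{LD^2}k\left(\frac1\delta+\frac1p\right)\right).$$

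No synchronization is needed. Compared with Theorem 3 of [6], the leading term is free of $\delta$ and has linear speedup in $n$. We also need no bounds on the gradients or on $\partial h$, and no property of the compressors beyond (2).

The second term contributes $O(\sqrt L\sigma D^2/(\sqrt\delta\,\varepsilon^{3/2}))$ to the iteration complexity. The corresponding term in [3] has $\delta^2$ in place of $\sqrt\delta$ and concerns a virtual iterate. On the other hand, [3] needs only three uncompressed rounds and does not require the individual losses to be convex.

If $\psi=0$ and $h=\frac12\|\cdot-x^0\|^2$, Algorithm 2 coincides with Algorithm 1 for $\gamma=1/\beta$ and $\mathcal I=\emptyset$, after rescaling the compressors. The slowdown in Theorem 2 is thus caused by the regularizer.

## Appendix B. Communication Cost

Let $\Delta_1$ be the cost of broadcasting a full vector, and let $r(Q)\Delta_1$ bound the cost of a compressed message. Under Assumption 2.1, and ignoring the shared coin, the expected cost per node of Algorithm 1 is at most

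$$\Delta_1\big((r(Q)+p)k+M\big).$$

For $M=1$, this is the cost in [6] and also the cost of Algorithm 2.

Corollary 3 shows that synchronization restores the rate $k^{-1/2}$ at an additional cost of order $\Delta_1\sqrt k$. For fixed $r(Q)$ and $p$, this is a lower-order cost. However, $O(\sqrt k)$ full rounds already suffice for a minibatch method to reach that rate under bounded variance, without any compressed messages [1]. The other two remedies, compressing one's own gradient as in [6] or using RDA, need no additional communication.

## Appendix C. Lemmas 6, 7, and 8

Define

$$B_\tau(x)=f^{(\tau)}(x)-f^{(\tau)}(x^*)-\langle\nabla f^{(\tau)}(x^*),x-x^*\rangle,$$
$$\varphi(x)=\psi(x)-\psi(x^*)+\langle\nabla f(x^*),x-x^*\rangle.$$

These functions are convex and nonnegative, and $P(x)-P(x^*)=\frac1n\sum_\tau B_\tau(x)+\varphi(x)$. For either algorithm, let

$$\hat g^j=\tilde g^j-\nabla f(x^*),\qquad F_j=\frac1n\sum_\tau\mathbb EB_\tau(x_\tau^j),\qquad\mathcal E_j=\frac1n\sum_\nu\mathbb E\|\bar e_\nu^j\|^2.$$

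Equation (3) remains true with $(\varphi,\hat g^j)$ in place of $(\psi,\tilde g^j)$. For vectors $a_1,\dots,a_n$ with mean $\bar a$, let

$$\operatorname{Var}(a)=\frac1n\sum_\nu\|a_\nu-\bar a\|^2=\frac1{2n^2}\sum_{\nu,\tau}\|a_\nu-a_\tau\|^2.$$

**Lemma 6** *For all $x,y$,*

$$\langle\nabla B_\tau(x),y-x^*\rangle\ge B_\tau(x)-\tfrac L2\|y-x\|^2,\tag{6}$$
$$B_\tau(y)\le2B_\tau(x)+L\|y-x\|^2.\tag{7}$$

*For either algorithm and $i\le j$,*

$$\mathbb E\Big\|\sum_{r=i}^{j-1}\hat g^r\Big\|^2\le(j-i)\Big(12L\sum_{r=i}^{j-1}F_r+\frac{4\sigma^2}n\Big).\tag{8}$$

**Lemma 7** *Let $p>0$ and $\gamma_j=\gamma$, with $\gamma=1$ for Algorithm 2. Put*

$$N=k+1,\qquad S=\sum_{j<N}F_j,\qquad A=\frac{40L}{\delta^2}\Big(S+\frac{F_0}p\Big)+4N\hat\sigma^2.$$

*Then $\sum_{j\le N}\mathbb E\|\bar e_\nu^j\|^2\le\gamma^2A$ for every $\nu$, and $\sum_{j\le N}\mathbb E\operatorname{Var}(\bar e^j)\le\theta\gamma^2A$.*

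**Lemma 8** *In Algorithm 1, let $j_0$ be the largest element of $\mathcal I\cup\{0\}$ with $j_0\le j$. Then*

$$\operatorname{Var}(x^j)\le4\sum_{i=j_0}^j\operatorname{Var}(\bar e^i).$$

Lemma 7 adapts the error recursion of [6]. Lemma 8 uses the monotonicity argument behind Tanaka's estimate for reflected paths [10].

## Appendix D. Proofs of Lemmas 6, 7, and 8

### D.1. Proof of Lemma 6

The function $B_\tau$ is convex and $L$-smooth, with minimum $0$ at $x^*$. Hence

$$\|\nabla B_\tau(x)\|^2\le2LB_\tau(x),\qquad\langle\nabla B_\tau(x),x-x^*\rangle\ge B_\tau(x)+\tfrac1{2L}\|\nabla B_\tau(x)\|^2.$$

Also $|\langle\nabla B_\tau(x),y-x\rangle|\le\frac1{2L}\|\nabla B_\tau(x)\|^2+\frac L2\|y-x\|^2$. This gives (6) and, with the quadratic upper bound for $B_\tau$, also (7).

Applying the first inequality to the analogous function for each $f_i^{(\tau)}$ gives, as in [6, (9)],

$$\frac1m\sum_i\|\nabla f_i^{(\tau)}(x)-\nabla f^{(\tau)}(x)\|^2\le4LB_\tau(x)+2\sigma_\tau^2.\tag{9}$$

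Split $\hat g^r$ into its conditional mean $\frac1n\sum_\tau\nabla B_\tau(x_\tau^r)$ and a martingale difference. Their second moments are at most $2LF_r$ and $(4LF_r+2\sigma^2)/n$, respectively. The left side of (8) is therefore at most

$$4(j-i)L\sum_rF_r+\frac2n\sum_r(4LF_r+2\sigma^2),$$

which proves (8). ∎

### D.2. Proof of Lemma 7

We may assume $\delta<1$. Apply (2), separate the sampling noise from the conditional mean of $g_\tau^j$, and use Young's inequality with parameter $\frac\delta{2(1-\delta)}$. With (9) and $\|\nabla f^{(\tau)}(x)-\nabla f^{(\tau)}(w)\|^2\le4L(B_\tau(x)+B_\tau(w))$, we obtain

$$\mathbb E\|e_{\tau\nu}^{j+1}\|^2\le\Big(1-\frac\delta2\Big)\mathbb E\|e_{\tau\nu}^j\|^2+\gamma^2\Big(\frac{12L}\delta\mathbb EB_\tau(x_\tau^j)+\frac{8L}\delta\mathbb EB_\tau(w_\tau^j)+2(1-\delta)\sigma_\tau^2\Big).$$

Summing the identity $\mathbb EB_\tau(w_\tau^{j+1})=p\,\mathbb EB_\tau(x_\tau^j)+(1-p)\mathbb EB_\tau(w_\tau^j)$ shows that

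$$\sum_{j<N}\mathbb EB_\tau(w_\tau^j)\le\sum_{j<N}\mathbb EB_\tau(x_\tau^j)+\frac{B_\tau(x^0)}p.$$

Consequently,

$$\sum_{j\le N}\mathbb E\|e_{\tau\nu}^j\|^2\le\gamma^2\left(\frac{40L}{\delta^2}\Big(\sum_{j<N}\mathbb EB_\tau(x_\tau^j)+\frac{B_\tau(x^0)}p\Big)+\frac{4N(1-\delta)\sigma_\tau^2}\delta\right).$$

The mean of the right side over $\tau$ is $\gamma^2A$. Jensen's inequality gives the first claim, and the second for $\theta=1$.

Under Assumption 2.1, we have $e_{\tau\tau}^j=0$, and $e_{\tau\nu}^j$ equals a common vector $e_\tau^j$ for $\nu\ne\tau$. Then $\bar e_\nu^j=\frac1n\sum_\tau e_\tau^j-\frac1ne_\nu^j$, so $\operatorname{Var}(\bar e^j)\le n^{-3}\sum_\tau\|e_\tau^j\|^2$. This gives the second claim for $\theta=1/n^2$. ∎

### D.3. Proof of Lemma 8

Let $\tilde x_\nu^i=x_\nu^i-\bar e_\nu^i$. By (3), before any synchronization at time $i+1$,

$$\tilde x_\nu^{i+1}=\tilde x_\nu^i-\gamma_i\hat g^i-\gamma_i\xi_\nu,\qquad\xi_\nu\in\partial\varphi(x_\nu^{i+1}).\tag{10}$$

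Fix $\nu,\tau$ and $j_0\le i<j$. Put $u^i=\tilde x_\nu^i-\tilde x_\tau^i$ and $\zeta=\gamma_i(\xi_\nu-\xi_\tau)$, so that $u^{i+1}=u^i-\zeta$. Monotonicity of $\partial\varphi$ gives $\langle\zeta,x_\nu^{i+1}-x_\tau^{i+1}\rangle\ge0$. Therefore

$$\begin{aligned}\|u^{i+1}\|^2&=\|u^i\|^2-\|\zeta\|^2-2\langle\zeta,u^{i+1}\rangle\\&\le\|u^i\|^2-\|\zeta\|^2+2\langle\zeta,\bar e_\nu^{i+1}-\bar e_\tau^{i+1}\rangle\\&\le\|u^i\|^2+\|\bar e_\nu^{i+1}-\bar e_\tau^{i+1}\|^2.\end{aligned}$$

The copies agree at time $j_0$, so $\operatorname{Var}(\tilde x^{j_0})=\operatorname{Var}(\bar e^{j_0})$. Summing over pairs and iterations gives $\operatorname{Var}(\tilde x^j)\le\sum_{i=j_0}^j\operatorname{Var}(\bar e^i)$. Finally, $\operatorname{Var}(x^j)\le2\operatorname{Var}(\tilde x^j)+2\operatorname{Var}(\bar e^j)$. ∎

## Appendix E. Proof of Theorem 1

Choose

$$\gamma=\min\left\{\frac{\delta^2}{480L},\ \frac\delta{26L\sqrt{\theta T}},\ \frac R\sigma\sqrt{\frac\delta k},\ \Big(\frac{R^2}{\theta LT\hat\sigma^2k}\Big)^{1/3}\right\},$$

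and let

$$W_j=\frac1n\sum_\nu\mathbb E\|\tilde x_\nu^j-x^*\|^2,\qquad\Phi_j=\frac1n\sum_\nu\mathbb E\varphi(x_\nu^j),\qquad V_j=\mathbb E\operatorname{Var}(x^j).$$

From (10) and $\langle\xi_\nu,x_\nu^{j+1}-x^*\rangle\ge\varphi(x_\nu^{j+1})$, before synchronization we have

$$\begin{aligned}\|\tilde x_\nu^{j+1}-x^*\|^2&=\|\tilde x_\nu^j-x^*-\gamma\hat g^j\|^2-2\gamma\langle\xi_\nu,\tilde x_\nu^{j+1}-x^*\rangle-\gamma^2\|\xi_\nu\|^2\\&\le\|\tilde x_\nu^j-x^*-\gamma\hat g^j\|^2-2\gamma\varphi(x_\nu^{j+1})+\|\bar e_\nu^{j+1}\|^2.\end{aligned}$$

A synchronization preserves the mean of the $\tilde x_\nu^{j+1}$ and changes their variance to $\operatorname{Var}(\bar e^{j+1})$. It thus increases $W_{j+1}$ by at most $\mathcal E_{j+1}$. By convexity, it does not increase $\Phi_{j+1}$.

Average over $\nu$, apply (6) with $x=x_\tau^j$ and $y=\frac1n\sum_\nu\tilde x_\nu^j$, and use (8). This gives

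$$W_{j+1}+2\gamma\Phi_{j+1}\le W_j-2\gamma F_j+\gamma L(V_j+\mathcal E_j)+\gamma^2\Big(12LF_j+\frac{4\sigma^2}n\Big)+2\mathcal E_{j+1}.$$

Lemmas 7 and 8 give $\sum_{j<N}V_j\le4\theta T\gamma^2A$. Let $c=3\gamma+4\theta LT\gamma^2$. Summing over $j<N$, we get

$$\frac32S+2\sum_{j=1}^N\Phi_j\le\frac{R^2}\gamma+\frac{4N\gamma\sigma^2}n+cA.$$

The first two bounds on $\gamma$ imply $40Lc/\delta^2\le\frac12$, so $cA\le\frac12(S+F_0/p)+4Nc\hat\sigma^2$. Hence

$$S+2\sum_{j=1}^N\Phi_j\le Z:=\frac{R^2}\gamma+\frac{4N\gamma\sigma^2}n+\frac{F_0}{2p}+4Nc\hat\sigma^2,\qquad L\sum_{j<N}V_j\le cA\le\frac32Z.$$

By (7), $\frac1n\sum_\nu\mathbb E[P(x_\nu^j)-P(x^*)]\le2F_j+2LV_j+\Phi_j$. By convexity, the left side of (4) is therefore at most $5Z/k$. Since $F_0\le LR^2/2$ and $\sigma^2/n+\hat\sigma^2\le\sigma^2/\delta$,

$$\frac Zk=O\Big(\frac{R^2}{\gamma k}+\frac{\gamma\sigma^2}\delta+\theta LT\hat\sigma^2\gamma^2+\frac{LR^2}{pk}\Big).$$

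Substituting $\gamma$ and using $T\le3k/M$ proves (4). ∎

## Appendix F. Lemmas 9, 10, and 11

Let Assumption 2.1 hold, and fix $0<b\le R$ and $0<\alpha\le1$. Write $x=(z,s,v)\in\mathbb R\times\mathbb R\times\mathbb R^3$. Let $\omega=(1,1,1)/\sqrt3$, and let $t$ be the component of $v$ orthogonal to $\omega$. We also use $s(\cdot)$ and $t(\cdot)$ for the corresponding linear maps.

With $\kappa=b/R$ and $m=2$, define

$$f_{1,2}^{(1)}(x)=\frac L2s^2\pm\sqrt n\,\sigma\langle\omega,v\rangle,\qquad f_{1,2}^{(2)}(x)=\frac L4(\kappa z-s)_+^2.\tag{11}$$

All other losses are zero, and $\psi$ is the indicator of $C=\{x:\|t\|\le\alpha s\}$. The losses are convex and $L$-smooth, the variance is $\sigma^2$, and $x^*=0$ is a minimizer. We start from $x^0=(R,0,0)$ and assume $\gamma_j\le\bar\gamma\le1/L$.

Both compressors used on this problem will have the following property:

(E) *Nodes $2,\dots,n$ have zero error, and the error $e^j$ of node 1 has zero $z$-entry.*

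Under (E), $\bar e_1^j=0$, $\bar e_2^j=e^j/n$, and the copies $2,\dots,n$ coincide. All copies share the same coordinate $z^j$. Put

$$q_j=\frac{\gamma_jL}n\le\frac12,\qquad r_j=\frac12(\kappa z^j-s_2^j)_+.$$

By (3),

$$z^{j+1}=z^j-q_j\kappa r_j,\tag{12}$$

and the point projected by node $\nu\in\{1,2\}$ has components

$$\hat s_\nu=s_\nu^j+q_j(r_j-s_1^j)+s(\bar e_\nu^{j+1}-\bar e_\nu^j),\qquad\hat t_\nu=t_\nu^j+t(\bar e_\nu^{j+1}-\bar e_\nu^j).\tag{13}$$

Call iteration $j$ *active* if $s_2^j<b$. Let $\Gamma$ be the sum of $\gamma_j$ over the active iterations $j<k$.

**Lemma 9** *If (E) holds and $\Gamma\le nR^2/(Lb^2)$, then $P(x)-P(x^*)\ge Lb^2/(24n)$ on the convex hull of all iterates up to time $k$.*

**Lemma 10** *Suppose that (E) holds and $|\mathcal I|\le M-1$. Suppose also that, for some $\lambda>0$ and some integer $j_*\ge0$,*

$$|s(\bar e_2^j)|\le b\quad\text{and}\quad\|t(\bar e_2^j)\|\le18\lambda\bar\gamma\qquad(j\le k),$$
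$$\|t(\bar e_2^{j+1}-\bar e_2^j)\|\ge\lambda\gamma_j\qquad(j_*\le j<k).$$

*Then*

$$\Gamma\le(j_*+73M)\bar\gamma+\frac b\lambda\Big(5\alpha k+\frac{8M}\alpha\Big).$$

**Lemma 11** *For Top2 with any rule for ties, (E) holds, and for all $j\ge0$,*

$$\|t(\bar e_2^{j+1}-\bar e_2^j)\|\ge\frac{\sigma\gamma_j}{3\sqrt n},$$
$$\max\{|s(\bar e_2^{j+1})|,\ \|t(\bar e_2^{j+1})\|\}\le\frac\sigma{\sqrt n}\sum_{i=0}^j\Big(\frac23\Big)^{(j-i)/2}\gamma_i\le\frac{6\sigma\bar\gamma}{\sqrt n}.$$

## Appendix G. Proofs of Lemmas 9, 10, and 11

### G.1. Proof of Lemma 9

By (12), $z^j$ is nonincreasing, so $\kappa z^j\le b$. Since $s_2^j\ge0$, we have $r_j\le b/2$, and $r_j=0$ unless $j$ is active. Thus, for $j\le k$,

$$R-z^j\le\frac{Lb^2}{2nR}\Gamma\le\frac R2.$$

Every point of the convex hull therefore has $z\ge R/2$. At such a point,

$$P(x)-P(x^*)\ge\frac Ln\min_s\Big\{\frac{s^2}2+\frac14\Big(\frac b2-s\Big)_+^2\Big\}=\frac{Lb^2}{24n}.\qquad∎$$

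### G.2. Proof of Lemma 10

Projection onto $C$ changes only $(s,t)$. Suppose it maps $(\hat s,\hat t)$ to $(s_+,t_+)$, and call $\pi=s_+-\hat s$ the *push*. The displacement belongs to the dual cone of $C$, so

$$\pi\ge\alpha\|t_+-\hat t\|\ge0.\tag{14}$$

Together with $\|t_+\|\le\alpha(\hat s+\pi)$ and $\alpha\le1$, this gives

$$\|\hat t\|\le\alpha\hat s+2\pi/\alpha.\tag{15}$$

If $\hat s\ge0$, the point either lies in $C$ or projects along the normal to its lateral surface. In both cases,

$$\pi=\alpha(\|\hat t\|-\|t_+\|).\tag{16}$$

Let $\pi_\nu^j$ be the push on copy $\nu$ at iteration $j$. If $j\ge j_*$ is active, then (13) gives $\hat s_2\le4b$ and $\|\hat t_2\|\ge\lambda\gamma_j-\alpha b$. By (15),

$$\lambda\gamma_j\le5\alpha b+2\pi_2^j/\alpha.\tag{17}$$

It remains to bound the pushes. The synchronizations divide the iterations into at most $M$ intervals. Consider one that starts at $j_0$, where the copies agree, and let $j_1\le j_2$ be its first and last active iterations.

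Copy 1 always has $\hat s_1=(1-q_j)s_1^j+q_jr_j\ge0$ and $\hat t_1=t_1^j$. Hence (16) telescopes to

$$\sum_{j=j_0}^{j_2-1}\pi_1^j\le\alpha\|t_1^{j_0}\|=\alpha\|t_2^{j_0}\|.$$

By (13),

$$s_2^{j_2}-s_1^{j_2}=\sum_{j=j_0}^{j_2-1}(\pi_2^j-\pi_1^j)+s(\bar e_2^{j_2}-\bar e_2^{j_0}).$$

The left side is less than $b$, so

$$\sum_{j=j_0}^{j_2-1}\pi_2^j\le3b+\alpha\|t_2^{j_0}\|.$$

Next, follow $t_2$ from $j_0$ to $j_1$ using (13) and (14). Since $\|t_2^{j_1}\|\le\alpha b$,

$$\alpha\|t_2^{j_0}\|\le\alpha^2b+36\alpha\lambda\bar\gamma+\sum_{j=j_0}^{j_1-1}\pi_2^j.$$

Combining the last two inequalities yields

$$\sum_{j=j_1}^{j_2-1}\pi_2^j\le4b+36\alpha\lambda\bar\gamma.$$

Now sum (17) over the active iterations $j\ge j_*$, omitting the last one of each interval. Their stepsizes total at most $\frac b\lambda(5\alpha k+8M/\alpha)+72M\bar\gamma$. The remaining active iterations contribute at most $(j_*+M)\bar\gamma$. ∎

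### G.3. Proof of Lemma 11

The vectors compressed by node 2 are supported on $(z,s)$, so Top2 transmits them exactly. Those of nodes $3,\dots,n$ are zero, and those of node 1 have zero $z$-entry. This proves (E).

Let $e_v^j$ be the $v$-block of $e^j$. The $v$-block of the vector compressed by node 1 is

$$a^j=e_v^j\pm\gamma_j\sqrt n\,\sigma\omega.$$

Only one entry outside this block can be nonzero. Hence, if $a^j\ne0$, Top2 selects an entry of $a^j$ of largest modulus. It follows that $e_v^{j+1}$ has a zero entry and that $\|e_v^{j+1}\|\le\sqrt{2/3}\,\|a^j\|$. By induction,

$$\|a^j\|\le\sqrt n\,\sigma\sum_{i\le j}(2/3)^{(j-i)/2}\gamma_i.$$

The $s$-entry is either transmitted or bounded in modulus by an entry of $a^j$. This proves the upper bounds, since $(1-\sqrt{2/3})^{-1}<6$.

Because $e_v^j$ has a zero entry, $a^j$ has an entry of modulus $\gamma_j\sigma\sqrt{n/3}$. The $v$-block $y_v$ of the message $y$ therefore has at least this norm. It has at most two nonzero entries, so $\langle\omega,y_v\rangle^2\le\frac23\|y_v\|^2$, and

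$$\|t(y)\|\ge\|y_v\|/\sqrt3\ge\gamma_j\sigma\sqrt n/3.$$

Finally, $t(\bar e_2^{j+1}-\bar e_2^j)=-t(y)/n$. ∎

## Appendix H. Proofs of Theorems 2 and 4

### H.1. Proof of Theorem 2

Set $b=\sqrt{24n\varepsilon/L}\le R$ and $\alpha=\sqrt{M/k}$. In each case we will show that

$$\Gamma\le\frac{74M}L+\frac{52\,b\sqrt{nMk}}{\hat\sigma}.\tag{18}$$

This suffices by Lemma 9, because (18) and the definition of $\varepsilon$ give

$$\frac{Lb^2}{nR^2}\Gamma\le\frac{1776M\varepsilon}{LR^2}+6120\Big(\frac{\varepsilon^3n^2Mk}{L\hat\sigma^2R^4}\Big)^{1/2}\le\frac{1776}{2000}+\frac{6120}{2000^{3/2}}<1.$$

Lemma 10 implies (18) whenever $\lambda\ge\hat\sigma/(4\sqrt n)$ and $j_*\bar\gamma\le1/L$.

**(i)** Fix a unit vector $\omega'\perp\omega$ in $\mathbb R^3$. With $\operatorname{sgn}0=1$, define $Q$ by

$$x-Q(x)=-\sqrt{1-\delta}\;\operatorname{sgn}\langle v,\omega'\rangle\,\|v\|\,(0,0,\omega').$$

Then (2) and (E) hold, and $s(\bar e_2^j)=0$. The errors of node 1 are multiples of $\omega'$ with alternating signs, and its noise is orthogonal to $\omega'$. Hence $\|t(\bar e_2^{j+1}-\bar e_2^j)\|\ge\|\bar e_2^{j+1}\|$, and

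$$\|\bar e_2^{j+1}\|^2=\frac{\sigma^2}n\sum_{i=0}^j(1-\delta)^{j+1-i}\gamma_i^2.$$

With $\bar\gamma=\delta/L$, this is at most $\hat\sigma^2\bar\gamma^2/n$. Since the stepsizes are nonincreasing, it is at least $(1-e^{-1})\hat\sigma^2\gamma_j^2/n$ for $j\ge j_*:=\lfloor1/\delta\rfloor$. Lemma 10 applies with $\lambda=\hat\sigma/(2\sqrt n)$.

**(ii)** Let $\bar\gamma$ be the stated cap on the stepsizes. Then $6\sigma\bar\gamma/\sqrt n\le3\sqrt{n\varepsilon/L}\le b$. By Lemma 11, Lemma 10 applies with $j_*=0$ and $\lambda=\sigma/(3\sqrt n)$. Since $\hat\sigma=\sigma\sqrt{3/2}$, we have $\lambda\ge\hat\sigma/(4\sqrt n)$.

**(iii)** Here the nonnegative orthant plays the role of the cone. Write $x=(z,o,v)\in\mathbb R\times\mathbb R\times\mathbb R^k$. Let $s=\langle\mathbf 1,v\rangle/\sqrt k$, and let $t$ be the component of $v$ orthogonal to $\mathbf 1$.

Use the losses (11) with $o$ in place of $\langle\omega,v\rangle$, and subtract $\hat\sigma\langle\mathbf 1,x\rangle$ from every loss on every node. Take $\psi=\hat\sigma\|\cdot\|_1$ and $x^0=(R,0,0)$. Again $x^*=0$ is a minimizer, and now

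$$\varphi(x)=2\hat\sigma\sum_i\max\{-x_i,0\}.$$

The map $\operatorname{prox}_{\gamma\varphi}$ replaces each entry that is at least $-2\gamma\hat\sigma$ by its positive part.

Let $u_1,\dots,u_k$ be the coordinate vectors of the $v$-block, indexed cyclically. Let $i(v)$ be the index of the smallest entry of $v$ if it is unique, and $0$ otherwise. Define

$$x-Q(x)=-\sqrt{(1-\delta)(o^2+\|t\|^2)}\;u_{i(v)+1}.$$

Then (2) holds. The linear terms cancel in $g_\tau^j$, so nodes $2,\dots,n$ compress vectors with $o=0$ and $t=0$, and (E) holds. By induction, $\bar e_2^j=-c_ju_j$ for $j\le k$, where

$$c_0=0,\qquad c_{j+1}^2=(1-\delta)\Big(\Big(1-\frac1k\Big)c_j^2+\frac{\sigma^2\gamma^2}n\Big).$$

Thus $c_j\le\hat\sigma\gamma/\sqrt n$. Since $k\ge1/\delta$, we have $1-(1-\delta)(1-1/k)\le2\delta$. Summing the geometric series gives $c_j\ge\lambda\gamma$ for $j\ge1/\delta$, with $\lambda=\hat\sigma/(2\sqrt n)$.

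Put $U^j=v_2^j-v_1^j+c_ju_j$. We claim that, for $j\le k$,

$$0\le z^j\le R,\qquad v_1^j=\frac{s_1^j}{\sqrt k}\mathbf 1,\quad0\le s_1^j\le\frac b2,\qquad v_2^j\ge0,$$

and that $U^j$ is entrywise nondecreasing from $U^0=0$.

Assume this up to time $j$. Then $0\le r_j\le\kappa z^j/2\le b/2$. Both $z^j-q_j\kappa r_j$ and $(1-q_j)s_1^j+q_jr_j$ are nonnegative, so the proximal step changes neither $z$ nor the $v$-block of copy 1. In particular, (12) holds. Before its proximal step, copy 2 has $v$-block

$$v_1^{j+1}+U^j-c_{j+1}u_{j+1}.$$

All entries are at least $-2\gamma\hat\sigma$, so the step takes their positive parts. This proves the claim. It also shows that the proof of Lemma 9 applies to this problem.

Since $v_2^i\ge0$, the $i$-th entry of $U^i$ is at least $c_i-b/(2\sqrt k)$. By monotonicity of $U^j$, the same bound holds for the $i$-th entry of $v_2^j$ whenever $1\le i<j\le k$. If $\lambda\gamma\ge b/\sqrt k$, it follows that

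$$s_2^j\ge\Big(j-1-\frac1\delta\Big)\frac{\lambda\gamma}{2\sqrt k},$$

and hence

$$\Gamma\le\Big(2+\frac1\delta\Big)\gamma+\frac{2b\sqrt k}\lambda\le\frac3L+\frac{2b\sqrt k}\lambda.$$

Otherwise $\Gamma\le k\gamma\le b\sqrt k/\lambda$. Both bounds imply (18). ∎

### H.2. Proof of Theorem 4

Use the problem of Appendix F with $\alpha=1$, and let $\lambda=\sigma/(3\sqrt n)$. Since $\gamma_j\to0$, Lemma 11 provides $J\ge1$, depending only on the stepsizes, such that $|s(\bar e_2^j)|\le\lambda\gamma_0/5$ for all $j\ge J$. Set

$$b=\min\{\lambda\gamma_0/5,\ R/\sqrt J\}.$$

There is no synchronization, so $t_1^j=0$ and $\pi_1^j=0$ for all $j$. At iteration $0$, the vector $g_1^0$ has zero $s$-entry, which gives $\hat s_2\le b$. Also $\|\hat t_2\|\ge\lambda\gamma_0$ by Lemma 11. Inequality (15) yields $\pi_2^0\ge2\lambda\gamma_0/5$.

Therefore, for every $j\ge J$,

$$s_2^j=s_1^j+\sum_{i<j}\pi_2^i+s(\bar e_2^j)\ge\frac{\lambda\gamma_0}5\ge b.$$

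Thus $\Gamma\le J/L\le nR^2/(Lb^2)$ for every $k$. Lemma 9 proves the theorem with $\varepsilon=Lb^2/(24n)$. ∎

## Appendix I. Lemmas 12 and 13

We now consider Algorithm 2. Let $H_0=\beta h$, and for $j\ge1$ let

$$H_j(x)=\Big\langle\sum_{r<j}\hat g^r,x-x^*\Big\rangle+j\varphi(x)+\beta h(x).$$

Its minimizer $\tilde x^j$ is the virtual iterate used in [3, 6]. Put $\mu_j=\mathbb EH_j(\tilde x^j)$, so that $\mu_0=0$ and $\mu_j\le\beta D^2$.

By (5), $x_\nu^j$ minimizes $H_j(x)-\langle\bar e_\nu^j,x\rangle$. Strong convexity therefore gives

$$\|x_\nu^j-\tilde x^j\|\le\frac{\|\bar e_\nu^j\|}\beta,\qquad H_j(x_\nu^j)\le H_j(\tilde x^j)+\frac{\|\bar e_\nu^j\|^2}{2\beta}.\tag{19}$$

Define

$$a_{i,r}=\frac1n\sum_\tau\mathbb E\|x_\tau^r-\tilde x^i\|^2,\qquad\eta_i=\mu_{i+1}-\mu_i+\frac{4\sigma^2}{n\beta}+\frac{L\mathcal E_i}{\beta^2},$$

and fix an integer $\ell$ with $1\le\ell\le\beta/(48L)$. To bound $\varphi$ at a real iterate, we compare $H_j$ with $H_{j-\ell}$ rather than $H_{j-1}$. This divides the cost of the error in (19) by $\ell$.

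**Lemma 12** *Let $0\le j-i\le\ell$, and let $x$ be either $\tilde x^j$ or one of the $x_\nu^j$. Then*

$$(j-i)\mathbb E\varphi(x)+\frac\beta4\mathbb E\|x-\tilde x^i\|^2+\frac34\sum_{r=i}^{j-1}F_r\le\mathbb EH_j(x)-\mu_i+\frac{4(j-i)\sigma^2}{n\beta}+\frac L2\sum_{r=i}^{j-1}a_{i,r}.$$

**Lemma 13** *We have $\eta_i\ge\frac34F_i+\frac{L\mathcal E_i}{2\beta^2}$ for all $i$. Moreover, for every $\nu$ and $j\ge\ell$,*

$$\ell\,\mathbb E\varphi(x_\nu^j)\le4\sum_{r=j-\ell}^{j-1}\eta_r+\frac{\mathbb E\|\bar e_\nu^j\|^2}{2\beta}.$$

## Appendix J. Proofs of Lemmas 12 and 13

### J.1. Proof of Lemma 12

Let $\Delta=\sum_{r=i}^{j-1}\hat g^r$. Strong convexity of $H_i$ and Young's inequality give

$$\begin{aligned}H_j(x)&=H_i(x)+\langle\Delta,x-x^*\rangle+(j-i)\varphi(x)\\&\ge H_i(\tilde x^i)+\frac\beta4\|x-\tilde x^i\|^2+\langle\Delta,\tilde x^i-x^*\rangle-\frac{\|\Delta\|^2}\beta+(j-i)\varphi(x).\end{aligned}$$

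The point $\tilde x^i$ is determined before the samples of any iteration $r\ge i$ are drawn. Thus (6) gives

$$\mathbb E\langle\hat g^r,\tilde x^i-x^*\rangle\ge F_r-\frac L2a_{i,r}.$$

Take expectations, bound $\mathbb E\|\Delta\|^2$ by (8), and use $12\ell L/\beta\le\frac14$. ∎

### J.2. Proof of Lemma 13

Apply Lemma 12 with $j=i+1$ and $x=\tilde x^{i+1}$. Since $a_{i,i}\le\mathcal E_i/\beta^2$ by (19), the first claim follows. In particular, $\eta_i\ge0$.

For the second claim, put $i=j-\ell$, $\Sigma_\eta=\sum_{r=i}^{j-1}\eta_r$ and $\Sigma_a=\sum_{r=i}^{j-1}a_{i,r}$. For $i\le r\le j$, Lemma 12 and (19) imply

$$(r-i)\mathbb E\varphi(x_\nu^r)+\frac\beta4\mathbb E\|x_\nu^r-\tilde x^i\|^2\le\Sigma_\eta+\frac{\mathbb E\|\bar e_\nu^r\|^2}{2\beta}+\frac L2\Sigma_a.\tag{20}$$

Drop the first term, average over $\nu$, and sum over $i\le r<j$. The first claim gives $\sum_r\mathcal E_r/(2\beta)\le\beta\Sigma_\eta/L$, so

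$$\Big(\frac\beta4-\frac{\ell L}2\Big)\Sigma_a\le\Big(\ell+\frac\beta L\Big)\Sigma_\eta.$$

Since $\ell\le\beta/(48L)$, we obtain $\frac L2\Sigma_a\le\frac{49}{23}\Sigma_\eta\le3\Sigma_\eta$. Substitute this into (20) with $r=j$. ∎

## Appendix K. Proof of Theorem 5

Let $N,S,A$ be as in Lemma 7, and put $Z=\sum_{i<N}\eta_i$ and $Y=\beta D^2+F_0/p$. Telescoping, together with Lemmas 7 and 13, gives

$$\frac34S\le Z\le\beta D^2+\frac{4N\sigma^2}{n\beta}+\frac{LA}{\beta^2}.$$

By the choice of $\beta$,

$$\frac{4N\sigma^2}{n\beta}\le8\beta D^2,\qquad\frac{LA}{\beta^2}\le\frac1{50}\Big(S+\frac{F_0}p\Big)+8\beta D^2.$$

Absorbing the term $S/50$ shows that $S$, $Z$ and $LA/\beta^2$ are all $O(Y)$.

Since $k\ge n/\delta$, we have $40L\le\delta^2\beta k$ and $\hat\sigma^2\le\sigma^2k/n\le\beta^2D^2$. Hence also

$$\frac A{\beta k}\le S+\frac{F_0}p+8\beta D^2=O(Y).$$

Take $\ell=\min\{\lfloor\beta/(48L)\rfloor,\lceil k/2\rceil\}$, so that $1/\ell\le96L/\beta+2/k$. Sum the second claim of Lemma 13 over $\lceil k/2\rceil\le j\le k$. Each $\eta_r$ appears at most $\ell$ times, so

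$$\sum_{j=\lceil k/2\rceil}^k\mathbb E\varphi(x_\nu^j)\le4Z+\frac A{2\beta\ell}\le4Z+\frac{48LA}{\beta^2}+\frac A{\beta k}=O(Y).$$

For the smooth part, (7), (19) and Lemma 7 give

$$\sum_{j\le k}\frac1n\sum_\tau\mathbb EB_\tau(x_\nu^j)\le2S+\frac{4LA}{\beta^2}=O(Y).$$

Adding the two bounds and using the convexity of $P$, we get $\mathbb E[P(\hat x_\nu^k)-P(x^*)]=O(Y/k)$. The theorem follows from the value of $\beta$ and from $F_0\le\frac L2\|x^0-x^*\|^2\le LD^2$. ∎
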